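\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cBc}{\mathcal{B}^{\rm c}}
\newcommand{\Omgc}{\Omega^{\rm c}}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathsf{i}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[A short proof of the isoelastic inequality]
{A short proof of the isoelastic inequality for the second Robin
eigenvalue on a planar exterior domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
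We consider the Laplacian with an attractive Robin condition outside
a bounded planar domain. Krej\v{c}i\v{r}\'{i}k and Lotoreichik proved that,
among convex domains whose boundary has a prescribed elastic energy,
the disk gives the largest second eigenvalue. We derive this theorem,
with its equality case and the bound on the critical coupling,
from one observation: the energy of the trial function is at most the
average of its energies outside the osculating disks, and these depend
concavely on the curvature. Neither special functions nor a comparison
of perimeters or areas is needed. As a supplement, we show that the
convexity assumption can be removed.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
An obstacle with an attractive boundary can bind a quantum particle,
and it is natural to ask which shape binds it most weakly.
Let $\Omega\subset\dR^2$ be a bounded simply connected smooth domain
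with exterior $\Omgc:=\dR^2\setminus\overline\Omega$.
For $\alpha\in\dR$, the min-max values of the Robin Laplacian
in $L^2(\Omgc)$ are
\begin{equation}\label{eq:minmax}
  \lambda_k^\alpha(\Omgc):=
  \inf_{\substack{\cL\subset H^1(\Omgc)\\ \dim\cL=k}}\
  \sup_{u\in\cL\setminus\{0\}}
  \frac{\displaystyle\int_{\Omgc}|\nabla u|^2+\alpha\int_{\p\Omega}|u|^2}
       {\displaystyle\int_{\Omgc}|u|^2}\,,
\end{equation}
all functions being complex-valued. The essential spectrum of this operator
is $[0,\infty)$, see \cite[Proposition~1]{KL18}. Hence
$\lambda_k^\alpha(\Omgc)\le0$, and $\lambda_k^\alpha(\Omgc)$ is the $k$th
eigenvalue whenever it is negative. This is the only spectral fact
that we take from the literature.

\subsection{The first eigenvalue}
The disk maximises $\lambda_1^\alpha(\Omgc)$ when either the area or the
perimeter of $\Omega$ is prescribed. Krej\v{c}i\v{r}\'{i}k and Lotoreichik
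proved this for convex domains in~\cite{KL18} and for simply connected ones
in~\cite{KL20}. Their trial functions depend only on the distance to the
boundary, in the tradition of the method of parallel coordinates
of Payne and Weinberger~\cite{PW61}.

\subsection{The second eigenvalue}
A second eigenvalue is present only below the critical coupling
\[
  \alpha_\star(\Omgc):=\sup\{\alpha\colon\lambda_2^\alpha(\Omgc)<0\}\,.
\]
Exner and Lotoreichik~\cite{EL22} showed that the disk maximises it among
convex domains with a given upper bound on the boundary curvature~$\kappa$.
In~\cite{KL24}, this pointwise bound was relaxed to a constraint on the
\emph{elastic energy}
\[
  E(\p\Omega):=\frac12\int_{\p\Omega}\kappa^2\,,
\]
which equals $\pi/R$ for a disk of radius~$R$.
Our aim is to give a simpler proof of that result.

\begin{thm}[{\cite[Theorem~1.3]{KL24}}]\label{Thm.main}
Let $\Omega$ be convex and let $\cB$ be a disk with $E(\p\cB)=E(\p\Omega)$.
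Then
\begin{enumerate}
\item[\emph{(i)}]
$\lambda_2^\alpha(\Omgc)\le\lambda_2^\alpha(\cBc)$ for every $\alpha\in\dR$;
\item[\emph{(ii)}]
$\alpha_\star(\Omgc)\ge-\frac1\pi E(\p\Omega)$, with equality for disks.
\end{enumerate}
\end{thm}

We prove it in the stronger form of \cite[Theorem~4.2]{KL24},
which includes the strict inequality for non-circular domains
(\emph{cf.}~Theorem~\ref{thm:convex}).

It is conjectured in~\cite{KL24} that the disk is also optimal for fixed area
and for fixed perimeter. The case of fixed area has recently been settled for
convex domains in~\cite{KL26}. Together with Gage's inequality~\cite{Ga83},
this gives a second route to Theorem~\ref{Thm.main}. It is a longer one,
as it needs a Fourier estimate involving the support function and the control
of a non-zero cross term. As for~(ii), the sharper bound
$\alpha_\star(\Omgc)\ge-2\pi/|\p\Omega|$ is the exterior Weinstock inequality
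of~\cite{BGGLP26}. We use none of these results.

The simplest earlier proof known to us is thus the original one.
It consists of
\begin{enumerate}
\item[(a)] a solution of the problem for the disk, by means of fibre operators,
Bessel functions and bounds on their ratios;
\item[(b)] the perimeter inequality $|\p\Omega|>|\p\cB|$
for non-circular $\Omega$;
\item[(c)] an estimate of the tangential kinetic energy, by Jensen's inequality
in the variable $\kappa^2$ with respect to arc length, followed by~(b);
\item[(d)] separate estimates of two Rayleigh quotients, each using~(b) again,
and three orthogonality relations to combine them.
\end{enumerate}

We replace (b)--(d) by the single chain of inequalities~\eqref{eq:chain}.
The idea is that $\kappa\dd s/2\pi$ is a probability measure on $\p\Omega$,
and the constraint says precisely that the mean of $\kappa$ with respect to it
is the curvature of $\p\cB$. On the other hand, the \emph{whole} energy of the
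trial function per unit normal angle, boundary term and spectral shift
included, is a concave function of~$\kappa$. This can be read off from its
formula without any computation. The argument works for an arbitrary radial
profile of non-positive energy. Consequently the problem for the disk need not
be solved, and (a) reduces to the few lines of Proposition~\ref{prop:disk}.

The trial functions themselves are not new. The complexified tangent vector
was introduced as an angular factor in~\cite{EL22}, where the
cancellations~\eqref{eq:closed} are also used, and a common radial profile for
both trial functions appears in~\cite{KL26}. Writing the elastic energy as an
integral over the normal angle is standard in convex geometry;
see, \emph{e.g.},~\cite{BHT16}.

\subsection{Non-convex domains}
A short additional argument, not needed for Theorem~\ref{Thm.main},
gives the following extension.

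\begin{thm}\label{Thm.nonconvex}
Theorem~\ref{Thm.main} remains true for every bounded simply connected smooth
domain~$\Omega$.
\end{thm}

To our knowledge, item~(i) is new in this generality, since
\cite{EL22,KL24,KL26} all assume convexity in their optimisation results for
the second eigenvalue. We pass to the convex hull and fill its pockets with
exponentials. The use of exponentials together with the divergence theorem is
borrowed from the Robin problem on bounded domains~\cite{GS07,DK10}.

\subsection{Structure of the paper}
Section~\ref{Sec.pre} contains one formula for the quadratic form and the two
facts we need about the disk. Theorem~\ref{Thm.main} is proved in
Section~\ref{Sec.convex} and Theorem~\ref{Thm.nonconvex} in
Section~\ref{Sec.nonconvex}.

\section{Preliminaries}\label{Sec.pre}

\subsection{The Robin form on the exterior of a convex domain}
Given $\alpha\in\dR$ and $\lambda<0$, put
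\[
  Q_\Omega[u]:=\int_{\Omgc}\big(|\nabla u|^2-\lambda|u|^2\big)
  +\alpha\int_{\p\Omega}|u|^2\,,\qquad u\in H^1(\Omgc)\,.
\]
By~\eqref{eq:minmax}, if $Q_\Omega$ is non-positive on a two-dimensional
subspace, then $\lambda_2^\alpha(\Omgc)\le\lambda$. If it is negative definite
there, then $\lambda_2^\alpha(\Omgc)<\lambda$.

Let $\Omega$ be convex. We identify $\dR^2$ with $\dC$ and let
$\sigma\colon\dR/L\dZ\to\p\Omega$ be an anticlockwise arc-length
parametrisation, with tangent $\tau=\sigma'$ and outer normal $\nu=-\ii\tau$.
Then $\nu'=\kappa\tau$ with $\kappa\ge0$. The total curvature is $2\pi$, and
$\tau$ and $\kappa\tau$ are derivatives of periodic functions, so
\begin{equation}\label{eq:closed}
  \int_0^L\kappa\dd s=2\pi\,,\qquad
  \int_0^L\tau\dd s=\int_0^L\kappa\tau\dd s=0\,.
\end{equation}
Every point of $\Omgc$ is uniquely of the form $\sigma(s)+t\nu(s)$ with $t>0$.
The partial derivatives of this map are the orthogonal vectors
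$(1+\kappa t)\tau$ and~$\nu$. Thus the area element is
$(1+\kappa t)\dd s\dd t$, and
$|\nabla u|^2=|\p_tu|^2+(1+\kappa t)^{-2}|\p_su|^2$.

By a \emph{profile} we mean a non-zero $g\in H^1(0,\infty)$ with
$\int_0^\infty(|g'|^2+|g|^2)\,t\dd t<\infty$. For a profile $g$ and a Lipschitz
function $\varphi$ on $\dR/L\dZ$, the product $g(t)\varphi(s)$ belongs to
$H^1(\Omgc)$, and
\begin{equation}\label{eq:product}
  Q_\Omega[g\varphi]
  =\int_0^L\Big((A+B\kappa)\,|\varphi|^2+C(\kappa)\,|\varphi'|^2\Big)\dd s\,,
\end{equation}
where
\begin{gather*}
  A:=\int_0^\infty\big(|g'|^2-\lambda|g|^2\big)\dd t+\alpha|g(0)|^2\,,\\
  B:=\int_0^\infty\big(|g'|^2-\lambda|g|^2\big)\,t\dd t>0\,,\qquad
  C(x):=\int_0^\infty\frac{|g|^2}{1+xt}\dd t>0\quad(x\ge0)\,.
\end{gather*}
These quantities depend on $\alpha$, $\lambda$ and $g$, but not on~$\Omega$.
The same is true of
\begin{equation}\label{eq:F}
  F(x):=\frac{A+Bx+x^2C(x)}{x}
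  =\frac Ax+B+\int_0^\infty\frac{x}{1+xt}\,|g|^2\dd t\,,\qquad x>0\,.
\end{equation}

\subsection{The Robin form on the exterior of a disk}
Let $\cB$ be a disk of radius $R$, with polar angle $\theta=s/R$.
By~\eqref{eq:product},
\begin{equation}\label{eq:disk}
  F(1/R)=\frac{Q_\cB[ge^{\ii\theta}]}{2\pi}
  =\int_0^\infty\Big(\big(|g'|^2-\lambda|g|^2\big)(R+t)
  +\frac{|g|^2}{R+t}\Big)\dd t+\alpha R\,|g(0)|^2\,.
\end{equation}
So $F(x)$ is the energy per unit angle of $ge^{\ii\theta}$ outside a disk of
boundary curvature~$x$. For fixed $\alpha$ and $R$, we call $(\lambda,g)$ an
\emph{admissible pair} if $\lambda<0$, $g$ is a profile and $F(1/R)\le0$.

\begin{prop}\label{prop:disk}
Let $\alpha\in\dR$ and let $\cB$ be a disk of radius~$R$.
\begin{enumerate}
\item[\emph{(i)}]
If $\lambda:=\lambda_2^\alpha(\cBc)<0$, then $(\lambda,g)$ is admissible
for some profile~$g$.
\item[\emph{(ii)}]
An admissible pair exists if, and only if, $\alpha<-1/R$.
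\end{enumerate}
\end{prop}

\begin{proof}
(i) The span of the first two eigenfunctions contains some $u\ne0$ with
$\int_{\p\cB}u=0$. Write $u=\sum_{n\in\dZ}g_n(t)e^{\ii n\theta}$, so that
$g_0(0)=0$. By Parseval's identity,
\[
  \sum_{n\in\dZ}Q_\cB[g_ne^{\ii n\theta}]=Q_\cB[u]\le0\,.
\]
Hence $Q_\cB[g_ne^{\ii n\theta}]\le0$ for some $n$ with $g_n\ne0$.
Here $n\ne0$, because $Q_\cB$ is positive on non-zero functions vanishing
on $\p\cB$. Therefore
$Q_\cB[g_ne^{\ii\theta}]\le Q_\cB[g_ne^{\ii n\theta}]\le0$
by~\eqref{eq:product}, and we take $g=g_n$.

(ii) We have $|g'|^2(R+t)+|g|^2/(R+t)\ge2|gg'|\ge-(|g|^2)'$.
For an admissible pair, \eqref{eq:disk} thus gives
$0\ge F(1/R)>(1+\alpha R)|g(0)|^2$, whence $\alpha<-1/R$.
Conversely, if $p:=-\alpha R>1$, then $g(t)=(1+t/R)^{-p}$ is a profile, and
\[
  F(1/R)=\frac{1-p^2}{2p}-\frac{\lambda R^2}{2p-2}
\]
is negative for $\lambda<0$ close to zero.
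\end{proof}

\section{Optimisation of the second Robin eigenvalue outside a convex domain}
\label{Sec.convex}
The geometry of $\Omega$ enters only through the following proposition.

\begin{prop}\label{prop:key}
Let $\Omega$ be a bounded convex smooth domain with $E(\p\Omega)\le\pi/R$,
and let $(\lambda,g)$ be an admissible pair. Then $Q_\Omega$ is non-positive
on the two-dimensional space $\operatorname{span}\{g,g\tau\}$.
It is negative definite there unless $\Omega$ is a disk of radius~$R$.
\end{prop}

\begin{proof}
\emph{Step 1: concavity.}
The last two terms in~\eqref{eq:F} are positive, so $F(1/R)\le0$ forces $A<0$.
Hence $x\mapsto A/x$ is strictly increasing and strictly concave
on $(0,\infty)$. So is $x\mapsto x/(1+xt)$ for every $t>0$, and therefore
so is~$F$.

\smallskip\noindent
\emph{Step 2: averaging over the osculating disks.}
Let $\varphi=a+b\tau$, where $a,b\in\dC$ and $|a|^2+|b|^2=1$. Then
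$|\varphi'|\le\kappa$ and
$|\varphi|^2=1+2\operatorname{Re}(\overline ab\tau)$.
By~\eqref{eq:closed}, the last term contributes nothing to~\eqref{eq:product}.
Consequently,
\begin{equation}\label{eq:chain}
\begin{aligned}
  \frac{Q_\Omega[g\varphi]}{2\pi}
  &\le\int_0^L\big(A+B\kappa+\kappa^2C(\kappa)\big)\frac{\dd s}{2\pi}\\
  &\le\int_{\{\kappa>0\}}F(\kappa)\,\frac{\kappa\dd s}{2\pi}
  \le F\bigg(\int_0^L\kappa\,\frac{\kappa\dd s}{2\pi}\bigg)
  \le F(1/R)\le0\,.
\end{aligned}
\end{equation}
In the second inequality we dropped the set $\{\kappa=0\}$, where the integrand
equals $A<0$. The third is Jensen's inequality for the probability measure
$\kappa\dd s/2\pi$. The fourth holds because the argument of $F$ is
$E(\p\Omega)/\pi\le1/R$.

If $Q_\Omega[g\varphi]=0$, these three inequalities are equalities.
They show, in turn, that almost everywhere $\kappa$ is positive, constant,
and equal to~$1/R$. Thus $\Omega$ is a disk of radius~$R$.
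\end{proof}

We can now prove Theorem~\ref{Thm.main} together with its equality case.

\begin{thm}\label{thm:convex}
Let $\Omega\subset\dR^2$ be a bounded convex smooth domain and let $\cB$ be
a disk of radius $R=\pi/E(\p\Omega)$.
\begin{enumerate}
\item[\emph{(i)}]
For every $\alpha\in\dR$ one has
$\lambda_2^\alpha(\Omgc)\le\lambda_2^\alpha(\cBc)$. The inequality is strict
if $\alpha<-1/R$ and $\Omega$ is not congruent to~$\cB$.
\item[\emph{(ii)}]
$\alpha_\star(\Omgc)\ge\alpha_\star(\cBc)=-1/R=-\frac1\pi E(\p\Omega)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:key} and the min-max principle, every admissible pair
$(\lambda,g)$ satisfies
\begin{equation}\label{eq:conclusion}
  \lambda_2^\alpha(\Omgc)\le\lambda<0\,,\qquad
  \text{with }\lambda_2^\alpha(\Omgc)<\lambda
  \text{ unless $\Omega$ is congruent to $\cB$}\,.
\end{equation}

If $\alpha\ge-1/R$, then $\lambda_2^\alpha(\cBc)=0$ by
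Proposition~\ref{prop:disk}, and (i) holds because
$\lambda_2^\alpha(\Omgc)\le0$.

If $\alpha<-1/R$, an admissible pair exists by
Proposition~\ref{prop:disk}\,(ii). Applying~\eqref{eq:conclusion} to $\Omega$
and to $\cB$ itself, we see that $\lambda_2^\alpha(\Omgc)$ and
$\lambda_2^\alpha(\cBc)$ are both negative. Together with the previous case,
this proves~(ii). Proposition~\ref{prop:disk}\,(i) now allows us to take
$\lambda=\lambda_2^\alpha(\cBc)$ in~\eqref{eq:conclusion}, which proves~(i).
\end{proof}

\begin{remark}\label{Rem.regularity}
Proposition~\ref{prop:key} holds, with the same proof, for convex domains of
class $C^{1,1}$. Indeed, $\tau$ is then Lipschitz, $\nu'=\kappa\tau$ almost
everywhere with a bounded $\kappa\ge0$, and the parallel coordinates are
locally bi-Lipschitz. Hence \eqref{eq:closed} and~\eqref{eq:product}
remain valid.
\end{remark}

\section{Optimisation of the second Robin eigenvalue outside a non-convex domain}
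\label{Sec.nonconvex}
In this supplementary section we prove Theorem~\ref{Thm.nonconvex},
again with the equality case.

\begin{thm}\label{thm:nonconvex}
The conclusions of Theorem~\ref{thm:convex} hold for every bounded simply
connected smooth domain $\Omega\subset\dR^2$.
\end{thm}

\begin{proof}
Assume that $\Omega$ is not convex. The proof of Theorem~\ref{thm:convex} used
convexity only to obtain~\eqref{eq:conclusion}. It is therefore enough to show
that $\lambda_2^\alpha(\Omgc)<\lambda$ for every admissible pair $(\lambda,g)$.
For such a pair, the inequality
$|g'|^2-\lambda|g|^2\ge-\sqrt{-\lambda}\,(|g|^2)'$ gives
$0>A\ge(\sqrt{-\lambda}+\alpha)|g(0)|^2$. Thus
\begin{equation}\label{eq:alpha}
  \alpha<0\qquad\text{and}\qquad-\lambda<\alpha^2\,.
\end{equation}

\smallskip\noindent
\emph{Step 1: the convex hull.}
Let $K$ be the (open) convex hull of~$\Omega$. The set
$\p\Omega\setminus\p K$ is an at most countable union of disjoint open
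arcs~$\gamma_j$. Each of them cuts $K$ into two Jordan domains. One of these
contains the connected set~$\Omega$; the other is the \emph{pocket}~$P_j$.
The open arc $I_j$ of $\p K$ that bounds $P_j$ misses $\overline\Omega$.
It thus contains no extreme point of $\overline K$, so it is a segment.
The pockets are the components of $K\setminus\overline\Omega$,
and the segments $I_j$ partition $\p K\setminus\p\Omega$.

Being smooth, $\Omega$ is a union of disks of a fixed radius. The same is then
true of~$K$, which is therefore of class $C^{1,1}$. Its normal is constant on
each $I_j$ and agrees with the normal of $\Omega$ on $\p K\cap\p\Omega$.
Hence its curvature vanishes on each $I_j$ and agrees with that of $\p\Omega$
almost everywhere on $\p K\cap\p\Omega$. It follows that
$E(\p K)\le E(\p\Omega)=\pi/R$. Since $\p K$ contains a segment,
Proposition~\ref{prop:key} and Remark~\ref{Rem.regularity} show that $Q_K$ is
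negative definite on
$\cL:=\operatorname{span}\{g,g\tau\}\subset H^1(K^{\rm c})$,
where $\tau$ is now the tangent of~$\p K$.

\smallskip\noindent
\emph{Step 2: extension to the pockets.}
Every $u\in\cL$ takes a constant value $c_j$ on~$I_j$. Let $y_j$ be the signed
distance to the line through $I_j$, negative in~$K$. Define
\[
  v:=u\quad\text{on }K^{\rm c}\,,\qquad
  v:=c_je^{\alpha y_j}\quad\text{on }P_j\cup I_j\,.
\]
The two definitions match across each $I_j$, and each point of $\Omgc$ has a
neighbourhood meeting at most one pocket. Moreover, $v$ and $\nabla v$ are
bounded on the pockets, uniformly in~$j$. Hence $v\in H^1(\Omgc)$.
Taking limits along the normals, we see that its trace is $c_je^{\alpha y_j}$
on $\gamma_j$ and coincides with the trace of $u$ on $\p K\cap\p\Omega$.

The divergence theorem for the field $|v|^2\nabla y_j$ on $P_j$ gives
\[
  2\alpha\int_{P_j}|v|^2\ge\int_{I_j}|u|^2-\int_{\gamma_j}|v|^2\,.
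\]
We multiply by $\alpha$ and use \eqref{eq:alpha} together with
$|\nabla v|^2=\alpha^2|v|^2$ on $P_j$ to get
\begin{equation}\label{eq:pocket}
  \int_{P_j}\big(|\nabla v|^2-\lambda|v|^2\big)+\alpha\int_{\gamma_j}|v|^2
  \le2\alpha^2\int_{P_j}|v|^2+\alpha\int_{\gamma_j}|v|^2
  \le\alpha\int_{I_j}|u|^2\,.
\end{equation}

\smallskip\noindent
\emph{Step 3: conclusion.}
Summing~\eqref{eq:pocket} over $j$ yields $Q_\Omega[v]\le Q_K[u]<0$ for every
non-zero $u\in\cL$. The map $u\mapsto v$ is linear and injective, so
$Q_\Omega$ is negative definite on a two-dimensional subspace of $H^1(\Omgc)$.
Therefore $\lambda_2^\alpha(\Omgc)<\lambda$.
\end{proof}

\end{document}
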